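# The cost of smoothness at the origin for circular Bernstein polynomial densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bernstein polynomial density of order $k$ can be made continuous on the circle by averaging its first and last weights. This paper determines how far such a correction can be pushed when $r$ continuous derivatives are required. Put $\lambda=(\log r)/k+1/(k-r)$, and let both $r$ and $k-r$ tend to infinity. We show that the largest mean resultant length of a $C^r$ Bernstein density is $1-(2\pi^2+o(1))\lambda^2$. Secondly, on a circle of unit length, the best doubly stochastic correction of the weights changes the Bernstein approximation by $(\frac12+o(1))\lambda^2\|f''\|$, in the worst case over $C^2$ densities $f$ whose derivative vanishes at the origin. For these corrections, the $o(1/k)$ cost known for continuity therefore persists exactly when $(k-r)/\sqrt k\to\infty$. Finally, we identify the possible limit laws at scale $\lambda$ and give the corresponding threshold for estimation.

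## 1. Introduction

Wind directions, animal headings and clock times are all recorded on a circle, see e.g. Mardia and Jupp (1999). The point where the circle is cut in order to write down the observations has no meaning of its own, so a fitted density should be as regular there as it is elsewhere. Kernel estimators (Hall et al., 1987) and non-negative trigonometric sums (Fernández-Durán, 2004) have this property automatically. The Bernstein estimator of Vitale (1975), designed for an interval, does not.

Carnicero, Wiper and Ausín (2018) remove its jump by choosing the origin suitably and averaging the two extreme weights. Their Theorem 2.3 shows that, when the derivative of the density vanishes at the origin, averaging alters the approximation of order $k$ by only $o(1/k)$. The resulting density is continuous, but in general it has a corner. Binette and Guillotte (2019) and Klar et al. (2024) obtain smooth circular densities by passing to trigonometric bases, while Otten et al. (2026) study whether Bernstein operators preserve positive definiteness on the circle. We know of no earlier bounds on the cost of matching a growing number of derivatives within the Bernstein family.

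The purpose of this paper is to find that cost, including its constant. Requiring $r$ continuous derivatives imposes $r+1$ linear conditions on the $k$ weights. These conditions have exponentially large, alternating coefficients, and the weights must stay non-negative. The solution using only the weights nearest the origin has spread of order $\sqrt r/k$ (Section 5). The true limit is much smaller. On a circle of unit length it is

$$\lambda=\frac{\log r}{k}+\frac1{k-r}.$$

More precisely, when $r\to\infty$ and $k-r\to\infty$, with no other relation between them, we prove the following.

- The best doubly stochastic correction costs $(\frac12+o(1))\lambda^2\|f''\|$ in the worst case over $C^2$ densities with $f'(0)=0$. The cardioid is asymptotically a worst case (Theorems 3.2 and 3.6).
- The largest mean resultant length of a $C^r$ Bernstein density, however its weights and origin are chosen, is $1-(2\pi^2+o(1))\lambda^2$ (Theorem 3.8).
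- The limit laws of these densities at scale $\lambda$ are exactly those whose characteristic function vanishes outside $(-\pi,\pi)$ (Theorems 2.2 and 3.8).

Thus Theorem 2.3 of Carnicero et al. extends from continuity to $r$ derivatives whenever $(k-r)/\sqrt k\to\infty$, and no doubly stochastic correction takes it further.

Several classical ideas are used. The limits on concentration and on positive approximation for trigonometric polynomials are due to Fejér (1916) and Korovkin (1960), and the least variance of a band-limited law is due to Bohman (1960). Solving a difference equation by a Cauchy integral with a periodic kernel is standard, see Nörlund (1924). Our logarithm comes from the decay of harmonic measure along a strip, which also slows polynomial approximation on touching or deeply indented domains, see Gaier (1996) and Trefethen (2024). What is new is that the endpoint conditions act as a band limit, and the exact location of that limit.

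Section 2 defines the smooth Bernstein densities and shows that they are asymptotically band-limited. Section 3 deduces the lower bounds and constructs corrections attaining them. Section 4 treats estimation, Section 5 gives examples and Section 6 concludes.

## 2. Smooth Bernstein polynomial densities on the circle

Given an origin $\nu$, we use the coordinate $x=(\theta-\nu)/2\pi$, so that the circle is $\mathbb R/\mathbb Z$. We write $[x]$ for the representative of $x$ in $[-\frac12,\frac12)$ and $\|\cdot\|$ for the supremum norm. Put $N=k-1$ and

$$\beta_j(x)=k\binom Nj x^j(1-x)^{N-j},\qquad g_a(x)=\sum_{j=0}^N a_j\beta_j(x),\qquad 0\le x<1,$$

and extend $g_a$ with period one. Each $\beta_j$ is a beta density, and $\sum_j\beta_j=k$.

Let $\Delta$ be the forward difference operator. The $m$th derivatives of $g_a$ at $0+$ and $1-$ are the same positive multiple of $\Delta^ma_0$ and $\Delta^ma_{N-m}$. Hence $g_a$ is $C^r$ on the circle exactly when $a$ belongs to

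$$S_r=\{a\in\mathbb R^k:\ \Delta^ma_0=\Delta^ma_{N-m}\ \text{ for } m=0,\dots,r\}.\tag{2.1}$$

Let $\mathcal B_{k,r}$ be the set of densities $g_a$ for which $a$ is a probability vector in $S_r$. The usual bound on the largest binomial probability shows that every such density satisfies

$$g(x)\le C\sqrt{k/|[x]|}.\tag{2.2}$$

Throughout, we write

$$d=N-r,\qquad L=\log r+\frac{k}{k-r},\qquad \lambda=L/k.$$

Unless otherwise stated, limits are taken along an arbitrary sequence with $\min(r,k-r)\to\infty$, so that $L\to\infty$ and $\lambda\to0$. "Eventually" means for $\min(r,k-r)$ large enough. The constant $C$ may depend on fixed auxiliary choices, but not on $k$, $r$ or the density being approximated.

### 2.1. Trigonometric moments

For $g\in\mathcal B_{k,r}$ let $\mu_m=\int_0^1g(x)e^{2\pi imx}dx$. With the gamma density $\gamma(u)=u^ke^{-u}/k!$, define

$$M(y)=2\pi y\sum_{m\ge1}\mu_m\,\gamma(2\pi my),\qquad y>0.$$

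This is a weighted sum of the moments of order near $k/(2\pi y)$. The next lemma shows that it is small once that order exceeds $1/(2\lambda)$ by a fixed factor.

**2.1. Lemma.** *For fixed $0<\varepsilon<\frac12$, we have $M(y)\to0$ uniformly over $g\in\mathcal B_{k,r}$ and $\varepsilon\le\pi y/L\le1-\varepsilon$.*

*Proof.* For non-real $v$ put $\Psi(v)=\int_{\mathbb R}g(x)(v+x)^{-k-1}dx$. The Lipschitz summation formula,

$$\sum_{m\in\mathbb Z}\{y-i(x+m)\}^{-k-1}=\frac{2\pi}{k!}\sum_{m\ge1}(2\pi m)^ke^{-2\pi m(y-ix)},$$

gives $M(y)=(iy)^{k+1}\Psi(iy)$. Evaluating the beta integral over each period gives

$$\Psi(v)=\sum_{m\in\mathbb Z}\sum_{j=0}^Na_j\,(v+m)^{-(k-j)}(v+m+1)^{-(j+1)}.\tag{2.3}$$

So $\Psi$ is meromorphic with period one, and its poles are at integers. Since $g^{(r)}$ is Lipschitz, $r+1$ integrations by parts show that $\Psi(iy)=O(y^{-d})$ as $y\downarrow0$, for fixed $g$. The poles therefore have order at most $d$.

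On the lines $\operatorname{Re}v=\pm\frac12$ we have $|v+m|\ge|v|$ for all $m$. There, (2.3) yields

$$|\Psi(v)|\le|v|^{-N}\sum_m|v+m|^{-1}|v+m+1|^{-1}\le\pi^2|v|^{-N}.$$

The function $\Phi(v)=\pi^{-2}v^N\Psi(v)$ is holomorphic in the strip $|\operatorname{Re}v|\le\frac12$. It tends to zero at infinity and has a zero of order at least $r$ at $0$. Since $\tan(\pi v/2)$ maps the open strip conformally onto the unit disc, the maximum principle and Schwarz's lemma give

$$|\Phi(v)|\le|\tan(\pi v/2)|^r\le1.\tag{2.4}$$

Also, $|M(y)|\le L^2|\Phi(iy)|$ in the stated range. Put $y_0=k/\{\pi(k-r)\}$. Passing to subsequences, we may assume that $y_0$ is bounded or tends to infinity.

If $y_0$ is bounded, then $L=\log r+O(1)$, and (2.4) gives

$$|M(y)|\le L^2\exp(-re^{-\pi y})\le L^2\exp(-r^\varepsilon/C)\to0.$$

Suppose that $y_0\to\infty$, and put $\eta=\pi y/L$ and $y_1=\eta y_0$. The function $\Psi(v)\sin^d\pi v$ is entire, with periodic modulus. By (2.4) this modulus is at most $\pi^2y_0^{-N}\cosh^d\pi y_0$ on the lines $\operatorname{Im}v=\pm y_0$, and hence between them. As $\pi dy_0\le N$, on the segment $\operatorname{Im}v=y_1$ of the strip we obtain

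$$|\Phi(v)|\le\Big(\frac{y_1+1/2}{y_0}\Big)^N\Big(\frac{\cosh\pi y_0}{\sinh\pi y_1}\Big)^d\le e^{N(\log\eta+1-\eta+o(1))}\le e^{-\varepsilon^2N/3}.$$

In the half-strip above this segment, the subharmonic function

$$\log|\Phi(v)|+\tfrac13\varepsilon^2N\cos(\pi\operatorname{Re}v)\,e^{-\pi(\operatorname{Im}v-y_1)}$$

is bounded above and non-positive on the boundary. It is therefore non-positive inside. Since $\pi(y-y_1)=\eta\log r$, we conclude that $|M(y)|\le k^2\exp(-\varepsilon^2N^\varepsilon/3)\to0$. $\square$

### 2.2. Asymptotic properties

We can now describe the densities at scale $\lambda$. The last step of the next proof is the inequality of Bohman (1960), whose short proof is included.

**2.2. Theorem.** *Let $X$ have a density in $\mathcal B_{k,r}$ and let $x_0$ be a point of the circle, both depending on $(k,r)$. Suppose that the law of $Z=[X-x_0]/\lambda$ converges vaguely to a measure $P$. Then $\hat P(t)=\int e^{itz}dP(z)$ vanishes for $|t|\ge\pi$, and*

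$$\int z^2\,dP(z)\ge P(\mathbb R).$$

*Proof.* We may assume that $P\ne0$ and $|x_0|\le\frac12$. For some fixed $A$, the probability that $|Z|<A$ stays away from zero. If $|x_0|>\lambda\sqrt k$, then (2.2) bounds this probability by $CA\lambda\sqrt{k/|x_0|}$, and so $|x_0|\le|x_0|^{1/2}=O(\lambda\sqrt k)$. Along a subsequence, therefore, $|x_0|/(\lambda\sqrt k)\to\sigma<\infty$.

Let $\chi$ be smooth with compact support in $(\pi,\infty)$, and let $\hat\chi(z)=\int\chi(t)e^{itz}dt$. By Lemma 2.1,

$$I=\int\chi(t)e^{-itx_0/\lambda}M(L/t)\,dt\to0.$$

Let $kG$ have density $\gamma$ and be independent of $X$. Put $s=2\pi\lambda/G$ and $W=(G-1)x_0/\lambda$. Substitute $u=2\pi mL/t$ in the $m$th term of $I$, and then apply Poisson summation. This gives

$$I=E\Big[s\sum_{m}\chi(ms)e^{ims(GZ+W)}\Big]=E\Big[\sum_{m\in\mathbb Z}\hat\chi\big(G(Z+m/\lambda)+W\big)\Big].$$

The first form shows that the variable under the expectation is bounded by a constant depending only on $\chi$.

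Now $G\to1$ in probability, and $W$ converges in law to $N(0,\sigma^2)$. Since $|Z|\le1/(2\lambda)$ and $\hat\chi$ decays rapidly, the sum over $m\neq0$ in the second form tends to zero in probability. The term $m=0$ gives

$$I\to\int\chi(t)\hat P(t)e^{-\sigma^2t^2/2}\,dt.$$

Hence $\hat P$ vanishes on $(\pi,\infty)$, and so for $|t|\ge\pi$ by conjugation and continuity.

Finally, suppose that $P$ has a finite second moment. Both $\hat P$ and $\hat P''$ vanish at the non-zero multiples of $\pi$. The images of $dP$ and $z^2dP$ modulo 2 are therefore multiples of the uniform measure. On the set of points within $\delta$ of an odd integer we have $z^2\ge(1-\delta)^2$. Comparing the two measures on this set and letting $\delta\to0$ proves the inequality. $\square$

**2.3. Corollary.** *Let $X$ have a density in $\mathcal B_{k,r}$ and let $A\to\infty$. Let $\Omega$ consist of one point, or of two points whose distance divided by $\lambda$ tends to infinity. Then*

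$$E\min\{\operatorname{dist}(X,\Omega)^2/\lambda^2,\ A\}\ge1-o(1).$$

*Proof.* It suffices to consider a subsequence on which the left side is bounded. Then $\operatorname{dist}(X,\Omega)/\lambda$ is tight. Along a further subsequence, there are vague limits about the points of $\Omega$, and their masses sum to one. By Fatou's lemma, the lower limit of the left side is at least the sum of their second moments. This sum is at least one by Theorem 2.2. $\square$

## 3. Corrected approximations

Let $f$ be a $C^2$ circular density, let $w_j=\int_{j/k}^{(j+1)/k}f$, and let $b_k=g_w$ be its Bernstein approximation. We have $b_k(x)=Ef(V)$, where $kV$ is the sum of independent binomial$(N,x)$ and uniform$(0,1)$ variables. Here $|EV-x|\le1/(2k)$ and $E(V-x)^2\le x(1-x)/k+k^{-2}$. Taylor's theorem gives

$$|b_k(x)-f(x)|\le\frac{|f'(0)|}{2k}+\|f''\|\Big(\frac{|[x]|}k+\frac1{k^2}\Big).\tag{3.1}$$

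**3.1. Definition.** A *correction of smoothness $r$* is a doubly stochastic $k\times k$ matrix $T$ whose columns lie in $S_r$. The corrected approximation is $c_k=g_{Tw}$. The *cost* of smoothness $r$ is

$$e(k,r)=\inf_T\ \sup_f\ \frac{\|c_k-b_k\|}{\|f''\|},$$

where $f$ ranges over the non-uniform $C^2$ circular densities with $f'(0)=0$.

Corrections are exactly the linear maps of the weights that fix the uniform density and always return a member of $\mathcal B_{k,r}$. The averaging rule of Carnicero et al. (2018) is a correction of smoothness zero.

### 3.1. A lower bound

**3.2. Theorem.** *Let $f(x)=1-\cos2\pi x$. Uniformly over corrections of smoothness $r$, both $\|c_k-f\|$ and $\|c_k-b_k\|$ are at least $(2\pi^2-o(1))\lambda^2$.*

*Proof.* Put $R=\min(L,1/\lambda)^{1/2}$, $\delta=R\lambda$ and $\chi=(f(\delta)-f)_+$. Then $R\to\infty$ and $\delta\to0$.

Let $Y$ be uniform on the circle. Given $Y\in[j/k,(j+1)/k)$, let $X$ have density $\sum_lT_{lj}\beta_l$, which belongs to $\mathcal B_{k,r}$. Since the rows of $T$ sum to one, $X$ is also uniform. We have $f\ge f(\delta)-\chi$, with equality where $\chi>0$. Hence

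$$\int\chi\,(c_k-f)=E\big[\chi(X)\{f(Y)-f(X)\}\big]\ge E\big[\chi(X)\{\chi(X)-\chi(Y)\}\big]=\tfrac12E\{\chi(X)-\chi(Y)\}^2.$$

Fix a small $\varepsilon>0$ and let $\varepsilon\delta\le|y|\le(1-\varepsilon)\delta$. The function $\chi(x)$ is monotone in $|[x]|$, and $\sqrt R\lambda=o(\delta)$. Therefore, uniformly in $x$ and in such $y$,

$$|\chi(x)-\chi(y)|\ge(1-o(1))\,|f'(y)|\min\{\operatorname{dist}(x,\{y,-y\}),\sqrt R\lambda\}.$$

Apply Corollary 2.3 conditionally on $Y=y$. As it holds along every sequence, it holds uniformly in $y$ and $T$. Integrating over $y$ and then letting $\varepsilon\to0$, we find

$$\int\chi\,(c_k-f)\ge(\tfrac12-o(1))\lambda^2\int_{-\delta}^{\delta}f'^2=(\tfrac12-o(1))\lambda^2\int\chi f''=(2\pi^2-o(1))\lambda^2\int\chi.$$

So $c_k-f\ge(2\pi^2-o(1))\lambda^2$ at some point of $[-\delta,\delta]$. On that interval, (3.1) gives $|b_k-f|\le C\lambda^2R/L=o(\lambda^2)$. $\square$

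### 3.2. Construction of a correction

The construction has three stages. We convolve the weights with a band-limited kernel, repair the endpoint conditions by duality, and restore positivity by mixing in wider kernels. The first lemma supplies the estimate needed for the repair.

Identify $h\in\mathbb R^k$ with $h(z)=\sum_jh_jz^j$. The $m$th condition in (2.1) corresponds to $(z-1)^m-z^{N-m}(z-1)^m$. Thus $h$ is orthogonal to $S_r$ exactly when

$$h(z)=p(z-1)-z^Np(1-1/z)\tag{3.2}$$

for a real polynomial $p$ of degree at most $r$. For $H\ge1$ define

$$\langle j\rangle_H=1+\frac{\min(j,N-j)}H,\qquad \|h\|_H=\sum_j|h_j|\langle j\rangle_H^{-4}.$$

**3.3. Lemma.** *Fix $0<\tau<\pi$. Eventually, whenever (3.2) holds,*

$$\max_{|s|\le\tau/L}|p(s)|\le C\|h\|_L.$$

*Proof.* If $N>2r+1$, the two terms of (3.2) have no power of $z$ in common. Replacing $N$ by $2r+1$ then only deletes zero coefficients from the middle of $h$, and changes $L$ by at most one. After increasing $\tau$ slightly, we may therefore assume that $N\le2r+1$.

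By scaling, assume that $\|h\|_L\le1$, so that $\sum_j|h_j|\le N^4$. The polynomial $F(v)=v^Np(1/v)$ has a zero of order at least $d$ at $0$, and (3.2) becomes

$$F(v)-F(v+1)=v^Nh(1+1/v)=\sum_jh_j(v+1)^jv^{N-j}.\tag{3.3}$$

*Step 1: a bound in the strip.* Let $v=x+iy\ne0$ with $|x|\le\frac12$, and let $q$ be odd with $1\le q\le d$. Put $\sigma=-\frac12+\frac1N$ if $x\ge0$, and $\sigma=-\frac12-\frac1N$ otherwise. The residue theorem in the strip $\sigma\le\operatorname{Re}u\le\sigma+1$ gives

$$F(v)=\frac1{2i}\int_{\operatorname{Re}u=\sigma}\{F(u+1)-F(u)\}\Big(\frac{\sin\pi v}{\sin\pi u}\Big)^q\frac{du}{\sin\pi(u-v)}.$$

Indeed, the trigonometric factor has period one in $u$ and decays exponentially, and its pole at $0$ is cancelled by $F$.

Write $\omega(t)=(t^2+\frac14)^{1/2}$. For $u=\sigma+it$, (3.3) gives $|F(u+1)-F(u)|\le CN^4\omega(t)^N$. For real $\xi$ we have $|\sin\pi\xi|\cosh\pi t\le|\sin\pi(\xi+it)|\le\cosh\pi t$. Consequently

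$$|F(v)|\le CN^5J_q(|y|),\qquad J_q(y)=\int_{\mathbb R}\omega(t)^N\Big(\frac{\cosh\pi y}{\cosh\pi t}\Big)^qe^{-\pi|t-y|}\,dt.$$

To choose $q$, consider

$$\kappa(y)=\frac{Ny}{\pi\omega(y)^2\tanh\pi y}=N\Big(\sum_{m\in\mathbb Z}\frac{y^2+1/4}{y^2+(m+1/2)^2}\Big)^{-1},\qquad y>0.$$

This function is decreasing, and it is comparable to $N/y$ for $y\ge1/\pi$. The inequality $e^{2\pi y}\ge1+8y^2$ shows that $\kappa(y)\le N/(\pi y)$.

Put $y_0=N/(\pi d)$, which is at least $1/\pi$. For $y\ge y_0$ we have $\kappa(y)\le d$, so we can choose $q$ with $|q-\kappa(y)|\le1$. The integrand of $J_q(y)$ is then at most

$$\omega(t)^N(\cosh\pi y/\cosh\pi t)^{\kappa(y)}.$$

This expression is even in $t$, with logarithmic derivative $\pi\tanh(\pi t)\{\kappa(t)-\kappa(y)\}$ for $t>0$. Its maximum is thus $\omega(y)^N$, and its logarithmic derivative is at most $-1/(Cy)$ for $t\ge Cy$. Hence $J_q(y)\le C\omega(y)^{N+1}$.

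For $0\le y\le y_0$ we have $J_q(y)\le2J_q(y_0)$, because $e^{\pi(y_0-y)}\cosh\pi y\le2\cosh\pi y_0$. Altogether,

$$|F(x+iy)|\le CN^5\,\omega(\max(|y|,y_0))^{N+1},\qquad|x|\le\tfrac12.\tag{3.4}$$

*Step 2: a sharper bound.* Consider $F(v)/v^{N+1}$ on the half-strip $|x|\le\frac12$, $y\ge y_0$, where it is bounded. By (3.4), its modulus is at most $CN^5$ on the vertical sides and at most $CN^52^{N+1}$ on the base. The harmonic measure of the base is at most $Ce^{-\pi(y-y_0)}$. By the two constants theorem, the modulus is at most $CN^5$ for $y\ge y_0+\pi^{-1}\log N$.

The lower half-strip is treated in the same way. Put $y_*=y_0+\pi^{-1}\log N+1$, and note that $\pi y_*\sim L$. Using (3.4) at the remaining heights, we obtain

$$|F(v)|\le CN^5\max(|v|,y_*)^{N+1},\qquad|\operatorname{Re}v|\le\tfrac12.\tag{3.5}$$

*Step 3: bounds on a circle.* Fix $\tau'\in(\tau,\pi)$ and put $R=L/\tau'$. Then $y_*/R\to\tau'/\pi<1$, and eventually $\frac14\log N\le R\le N$. Let $|v|=R$ and $\eta=|\operatorname{Re}v|/R$. We claim that

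$$|p(1/v)|\le CN^6\ \text{ always},\qquad |p(1/v)|\le C\eta^{-5}\ \text{ if }\eta\ge\frac{16}{\log N}.\tag{3.6}$$

Replacing $p(s)$ by $-p(-s)$ reverses the vector $h$, so we may assume that $\operatorname{Re}v\le0$. Let $m_0\ge0$ be the least integer with $\operatorname{Re}v+m_0\ge-\frac12$, and put $z_m=(v+m+1)/(v+m)$. Iterating (3.3) gives

$$p(1/v)=\sum_{m=0}^{m_0-1}\Big(\frac{v+m}v\Big)^Nh(z_m)+\frac{F(v+m_0)}{v^N}.$$

We have $|z_m|\le1$ for $m<m_0$. Together with (3.5), this proves the first bound.

Now let $\eta\ge16/\log N$, so that $\eta R\ge4$ and $m_0>\eta R/2$. For $m\le\eta R/2$,

$$|z_m|^2=1+\frac{2\operatorname{Re}(v+m)+1}{|v+m|^2}\le1-\frac\eta{2R}.$$

For these $m$ it follows that

$$|h(z_m)|\le\max_j\,(1+j/L)^4e^{-\eta j/(4R)}\le C\eta^{-4},\qquad\Big|\frac{v+m}v\Big|^N\le e^{-m\eta/4}.$$

Their total contribution is at most $C\eta^{-5}$. For $\eta R/2<m\le m_0$ we have $|(v+m)/v|^N\le e^{-N\eta^2/8}$. By (3.5), all the remaining terms contribute at most $CN^6\{e^{-N\eta^2/8}+(y_*/R)^N\}=o(1)$. This proves (3.6).

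*Step 4: the interior.* The arcs on which $\eta<16/\log N$ have angular measure $O(1/\log N)$. By (3.6), the mean of $\log^+|p|$ over the circle $|s|=\tau'/L$ is therefore at most $C$. Poisson's inequality for this subharmonic function bounds it on $|s|\le\tau/L$. $\square$

Call a probability density $\psi$ on $\mathbb R$ *admissible* if $\psi(0)>0$ and its characteristic function $\phi$ is smooth, with compact support in $(-\pi,\pi)$. Fix such a $\psi$. For $H\ge1$, put $t_m=2\pi mH/k$ and

$$K^H_{lj}=\frac1H\sum_{m\in\mathbb Z}\psi\Big(\frac{l-j+mk}H\Big)=\frac1k\sum_{m\in\mathbb Z}\phi(-t_m)e^{it_m(l-j)/H}.$$

The equality is Poisson summation, which also gives

$$\sum_{m\in\mathbb Z}\frac{\psi(m/H)}H=1,\qquad\sum_{m\in\mathbb Z}m^2\frac{\psi(m/H)}H=H^2\int z^2\psi(z)\,dz.\tag{3.7}$$

In particular, $K^H$ is doubly stochastic.

**3.4. Lemma.** *Eventually, for every $H\ge L$ there is a matrix $U^H$ with zero row and column sums such that the columns of $K^H+U^H$ lie in $S_r$ and*

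$$|U^H_{lj}|\le CH^{-2}\langle l\rangle_H^{-4}\langle j\rangle_H^{-4}.\tag{3.8}$$

*Proof.* If $H\ge k$, all entries of $K^H$ equal $1/k$, and we take $U^H=0$. Assume that $L\le H<k$. Let $h$ and $p$ satisfy (3.2), and put

$$Q(t)=p(z-1)-z^{-1}p(1-z^{-1}),\qquad z=e^{it/H}.$$

At $t=t_m$ we have $z^N=z^{-1}$, so that $Q(t_m)=h(z)$.

Choose $\tau_0<\tau_1<\tau<\pi$ with $\operatorname{supp}\phi\subset(-\tau_0,\tau_0)$. Since $\|h\|_L\le\|h\|_H$, Lemma 3.3 and Cauchy's estimate give $|p|\le C\|h\|_H$ and $|p'|\le CH\|h\|_H$ on the disc $|s|\le\tau_1/H$. For complex $|t|\le\tau_0$, the points $z-1$ and $1-z^{-1}$ eventually lie in this disc, and they differ by $O(H^{-2})$. Also $z^{-1}=1+O(1/H)$. Thus $|Q(t)|\le C\|h\|_H/H$.

It follows that $\phi(-t)Q(t)$ and its first four derivatives are $O(\|h\|_H/H)$. Poisson summation and four integrations by parts give

$$\Big|\sum_lh_lK^H_{lj}\Big|=\frac1k\Big|\sum_m\phi(-t_m)Q(t_m)e^{-it_mj/H}\Big|\le\frac{C\|h\|_H}{H^2}\sum_m\Big(1+\frac{|j+mk|}H\Big)^{-4}\le\frac{C\|h\|_H}{H^2\langle j\rangle_H^4}.$$

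The norm dual to $\|\cdot\|_H$ is $\max_l\langle l\rangle_H^4|a_l|$. By duality, the $j$th column of $K^H$ is within $CH^{-2}\langle j\rangle_H^{-4}$ of $S_r$ in that norm. This provides a matrix $U$ satisfying (3.8), with the columns of $K^H+U$ in $S_r$.

It remains to adjust the sums. The row and column sums of any matrix satisfying (3.8) are $O(H^{-1}\langle\cdot\rangle_H^{-4})$. Let $a$ be column zero of $K^H+U$, divided by its sum, which is $1+O(1/H)$. Then $a\in S_r$ and $|a_l|\le CH^{-1}\langle l\rangle_H^{-4}$.

The matrix $U'=U-a\,\mathbf 1^\top U$ has zero column sums, and the columns of $K^H+U'$ lie in $S_r$. Hence $U'\mathbf 1=(K^H+U')\mathbf 1-\mathbf 1$ lies in $S_r$ and has sum zero. So $U^H=U'-(U'\mathbf 1)a^\top$ has all the required properties. $\square$

The repaired matrix may have negative entries. To remove them, put $H_m=2^mL$, let $\alpha_m=L^{-1/2}8^{-m}$ for $m\ge1$ and $\alpha_0=1-L^{-1/2}/7$, and define

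$$T=\sum_{m\ge0}\alpha_m\,(K^{H_m}+U^{H_m}).\tag{3.9}$$

**3.5. Lemma.** *Eventually, $T$ is a correction of smoothness $r$, and its entries are at most $C/L$.*

*Proof.* The columns lie in $S_r$, and the rows and columns sum to one. The upper bound follows from (3.8) and $K^H_{lj}\le C(1/H+1/k)$.

For positivity, let $D$ be the distance from $l$ to $j$ modulo $k$. Then $1+D/L\le2^{m+1}\langle l\rangle_{H_m}\langle j\rangle_{H_m}$, and so

$$\sum_m\alpha_m|U^{H_m}_{lj}|\le CL^{-2}(1+D/L)^{-4}\sum_m8^{-m}4^{-m}16^m\le CL^{-2}(1+D/L)^{-4}.$$

Choose $\delta>0$ with $\psi\ge\delta$ on $[-\delta,\delta]$. Let $m\ge1$ be least with $D\le\delta H_m$. Then $2^m\le C(1+D/L)$, and

$$\alpha_mK^{H_m}_{lj}\ge\delta L^{-3/2}16^{-m}\ge C^{-1}L^{-3/2}(1+D/L)^{-4}.$$

For large $L$ this exceeds the previous bound, simultaneously for all $l$ and $j$. $\square$

### 3.3. Asymptotic properties

For each $\varepsilon>0$ there is an even admissible density with variance at most $1+\varepsilon$. To see this, let $u\ge0$ be smooth and even, with compact support in $(-\pi/2,\pi/2)$ and $\int u^2=1$. Then $\psi=|\hat u|^2/(2\pi)$ has characteristic function $u*u$ and variance $\int u'^2$. This variance approaches one as $u$ approaches $\sqrt{2/\pi}\cos t$ in $H^1_0(-\pi/2,\pi/2)$. These densities are smoothed versions of Bohman's kernel.

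**3.6. Theorem.** *Let $r\to\infty$ and $k-r\to\infty$. For each $\varepsilon>0$ there is eventually a correction of smoothness $r$, with entries at most $C/L$, such that every $C^2$ circular density satisfies*

$$\|c_k-b_k\|\le(\tfrac12+\varepsilon)\lambda^2\|f''\|+C|f'(0)|/k.\tag{3.10}$$

*Moreover,*

$$e(k,r)\sim\frac12\Big(\frac{\log r}k+\frac1{k-r}\Big)^2.$$

*Proof.* Use (3.9) with an even $\psi$ of variance at most $1+\varepsilon$. We have $kw_j=\bar f(j/k)$, where $\bar f(x)=k\int_x^{x+1/k}f$ is periodic and $\|\bar f''\|\le\|f''\|$. By symmetry, Taylor's theorem and (3.7),

$$k|(K^Hw-w)_l|\le\tfrac12(1+\varepsilon)(H/k)^2\|f''\|.$$

On the $j$th cell we have $|[x]|\le H\langle j\rangle_H/k$. The rows of $U^H$ sum to zero, and $\sum_j\langle j\rangle_H^{-2}\le CH$. Hence (3.8) gives

$$k|(U^Hw)_l|=\Big|\sum_jU^H_{lj}\{kw_j-f(0)\}\Big|\le C\frac{|f'(0)|}k+C\frac H{k^2}\|f''\|.$$

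Now $\sum_m\alpha_mH_m^2=(1+o(1))L^2$ and $\sum_m\alpha_mH_m=O(L)$. Since $\|c_k-b_k\|\le k\max_l|(Tw-w)_l|$, we obtain (3.10), and with it the upper bound for $e(k,r)$. The lower bound is Theorem 3.2, because the cardioid has $\|f''\|=4\pi^2$. $\square$

**3.7. Corollary.** *Let $k\to\infty$, with $0\le r\le k-2$ depending on $k$ in any way. Then $e(k,r)=o(1/k)$ if and only if $(k-r)/\sqrt k\to\infty$.*

*Proof.* The cost is non-decreasing in $r$. If $(k-r)/\sqrt k\to\infty$, apply Theorem 3.6 with $\max(r,\lfloor k/2\rfloor)$ in place of $r$. If $k-r\le A\sqrt k$ along a subsequence, apply it with $k-\lceil A\sqrt k\rceil$. This gives $\liminf k\,e(k,r)\ge1/(2A^2)$ on that subsequence. $\square$

The same construction shows that Theorem 2.2 is sharp. The following result concerns the whole family, and so applies to any method of fitting the weights and the origin.

**3.8. Theorem.** *Let $r\to\infty$ and $k-r\to\infty$.*

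*(a) The largest mean resultant length $\rho_{k,r}=\max\{|\mu_1|:g\in\mathcal B_{k,r}\}$ satisfies*

$$1-\rho_{k,r}\sim2\pi^2\Big(\frac{\log r}k+\frac1{k-r}\Big)^2.$$

*(b) A probability law on $\mathbb R$ is the weak limit of $[X]/\lambda$, for some variables $X$ with densities in $\mathcal B_{k,r}$, if and only if its characteristic function vanishes for $|t|\ge\pi$.*

*Proof.* (a) If $x_0$ is a mean direction of $X$, then

$$1-|\mu_1|=E\{1-\cos2\pi(X-x_0)\}\ge(2\pi^2-o(1))\,E\min([X-x_0]^2,\lambda).$$

Corollary 2.3, with $A=1/\lambda$, gives the lower bound.

Conversely, let the weights of $X$ be column zero of the matrix used in Theorem 3.6. Write $l_*=\min(l,N-l)$. By (3.7) and (3.8),

$$\sum_lT_{l0}\,l_*^2\le\sum_m\alpha_m\{(1+\varepsilon)H_m^2+CH_m\}=(1+\varepsilon+o(1))L^2.$$

Under $\beta_l$, the mean of $[X]^2$ is at most $(l_*+2)^2/k^2$. Hence $1-|\mu_1|\le2\pi^2E([X]^2)\le2\pi^2(1+\varepsilon+o(1))\lambda^2$.

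(b) Necessity is Theorem 2.2. For sufficiency, first take an admissible $\psi$ and use column zero of (3.9). It differs from column zero of $K^L$ by $o(1)$ in total variation. Under $\beta_l$, with $l\equiv m$ modulo $k$ and $m=O(L)$, we have $k[X]=m+O_P(\sqrt L)$. By Riemann sums, the law of $[X]/\lambda$ converges to the law with density $\psi$.

A general law satisfying the condition has a continuous density $\psi_0$. Fix an admissible $\psi$. For small $\delta>0$, the density proportional to

$$\psi_0((1-2\delta)z)\,\psi(\delta z)+\delta\psi(z)$$

is admissible, and it converges to $\psi_0$ in $L^1$ as $\delta\to0$. A diagonal argument completes the proof. $\square$

## 4. Estimation with a smooth correction

Fix an origin in advance. Given $n$ independent observations from $f$, let $\hat w$ be the vector of relative frequencies of the $k$ cells, and put $\hat c_k=g_{T\hat w}$. For every sample, this is a $C^r$ circular Bernstein density with non-negative weights. Write

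$$\mathcal R(f)=\sup_xE\{\hat c_k(x)-f(x)\}^2.$$

**4.1. Theorem.** *For the correction of Theorem 3.6 and every $C^2$ circular density $f$,*

$$\mathcal R(f)\le C\|f''\|^2(k^{-2}+\lambda^4)+\frac{C\|f\|}{n\lambda}.$$

*Suppose that $k\asymp n^{2/5}$, with $0\le r\le k-2$ depending on $n$ in any way. Corrections of smoothness $r$ giving $\mathcal R(f)=O(n^{-4/5})$ for all such $f$ exist if and only if $\liminf(k-r)/\sqrt k>0$.*

*Proof.* The mean of $\hat c_k$ is $c_k$, and periodicity gives $|f'(0)|\le\|f''\|$. So (3.1) and (3.10) bound the bias by $C\|f''\|(k^{-1}+\lambda^2)$.

The estimate at $x$ is an average of $n$ independent variables with values among the numbers $\sum_lT_{lj}\beta_l(x)$. These lie in $[0,C/\lambda]$, and the common mean is $c_k(x)\le\|f\|$. The variance is therefore at most $C\|f\|/(n\lambda)$.

If the lower limit is positive, use a correction of smoothness $\max(r,k-\lceil\sqrt k\rceil)$. For this, $\lambda\asymp k^{-1/2}$, and the rate follows. Otherwise, along a subsequence, choose $r'\le r$ with $k-r'\to\infty$ and $k-r'=o(\sqrt k)$. Every correction of smoothness $r$ also has smoothness $r'$. By Theorem 3.2, the squared bias at the cardioid alone gives $k^2\mathcal R(f)\to\infty$ on that subsequence. $\square$

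The rate $n^{-4/5}$ is the usual one for circular kernel estimators, and is faster than the $n^{-2/3}$ stated by Carnicero et al. (2018) for their estimator. Theorem 4.1 determines how much smoothness at the origin is compatible with it, for these corrections and this order of $k$.

## 5. Examples

### 5.1. Three regimes

Table 1 evaluates Theorem 3.6 in three cases. In each, Theorem 3.8 gives $1-\rho_{k,r}\sim4\pi^2e(k,r)$.

**Table 1.** Leading terms of the resolution and the cost, for fixed $A>0$.

| Smoothness | $\lambda$ | $e(k,r)$ |
|---|---|---|
| $r\to\infty$, $r\le k/2$ | $(\log r)/k$ | $(\log r)^2/(2k^2)$ |
| $k-r\sim Ak/\log k$ | $(1+1/A)(\log k)/k$ | $(1+1/A)^2(\log k)^2/(2k^2)$ |
| $k-r\sim A\sqrt k$ | $1/(A\sqrt k)$ | $1/(2A^2k)$ |

For comparison, the largest mean resultant length of a non-negative trigonometric sum of degree $m$ is $\cos\{\pi/(m+2)\}$ (Fejér, 1916). In this respect $\mathcal B_{k,r}$ behaves like the trigonometric sums of degree $1/(2\lambda)$.

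### 5.2. The most local smooth density

Let $r=2m-2$ and $k\ge3m$. Suppose that only the first $m$ and last $m$ weights may be non-zero, and put

$$R(s)=\sum_{j<m}\{a_j(1+s)^{-j-1}+a_{N-j}(1-s)^{-j-1}\}.$$

For $q\le r$, the coefficient of $s^{-q-1}$ at infinity is $\Delta^qa_0-\Delta^qa_{N-q}$. Thus $a\in S_r$ exactly when $R(s)=O(s^{-2m})$. Since $(1-s^2)^mR(s)$ is a polynomial and $R(0)=1$, the only solution is $R(s)=(1-s^2)^{-m}$. Its weights are

$$a_j=a_{N-j}=2^{j+1-2m}\binom{2m-2-j}{m-1},\qquad0\le j<m.$$

Place the last $m$ beta components on $[-1,0]$. The variance is then

$$\frac{R''(0)}{(k+1)(k+2)}=\frac{r+2}{(k+1)(k+2)}.$$

So the density using the fewest cells on each side has spread of order $\sqrt r/k$. To reach the optimal spread $(\log r)/k$, some weight must be placed further from the origin.

## 6. Conclusions

The continuity correction for circular Bernstein densities extends to almost all derivatives. When $r$ and $k-r$ both grow, the single length $(\log r)/k+1/(k-r)$ determines the cost of the best doubly stochastic correction, the greatest possible concentration and the local limit laws.

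Some questions remain. Firstly, we have not found exact constants when $r$ or $k-r$ stays bounded. Secondly, the repair in Lemma 3.4 amounts to solving linear programs, and we make no claim about its numerical behaviour for small $k$. An explicit formula would be useful. Finally, Theorem 3.2 concerns linear corrections. Nonlinear fits must obey Theorems 2.2 and 3.8, but they might approximate a given smooth density more closely.

## References

[1] Binette, O. and Guillotte, S. (2019). Bayesian nonparametrics for directional statistics. arXiv:1807.00305.

[2] Bohman, H. (1960). Approximate Fourier analysis of distribution functions, *Ark. Mat.*, **4**, 99–157.

[3] Carnicero, J.A., Wiper, M.P. and Ausín, M.C. (2018). Density estimation of circular data with Bernstein polynomials, *Hacet. J. Math. Stat.*, **47**, 273–286.

[4] Fejér, L. (1916). Über trigonometrische Polynome, *J. Reine Angew. Math.*, **146**, 53–82.

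[5] Fernández-Durán, J.J. (2004). Circular distributions based on nonnegative trigonometric sums, *Biometrics*, **60**, 499–503.

[6] Gaier, D. (1996). Polynomial approximation of piecewise analytic functions, *J. Anal.*, **4**, 67–79.

[7] Hall, P., Watson, G.S. and Cabrera, J. (1987). Kernel density estimation with spherical data, *Biometrika*, **74**, 751–762.

[8] Klar, B., Milošević, B. and Obradović, M. (2024). Nonparametric estimation on the circle based on Fejér polynomials. arXiv:2411.19138.

[9] Korovkin, P.P. (1960). *Linear Operators and Approximation Theory*, Hindustan Publishing, Delhi.

[10] Mardia, K.V. and Jupp, P.E. (1999). *Directional Statistics*, Wiley, Chichester.

[11] Nörlund, N.E. (1924). *Vorlesungen über Differenzenrechnung*, Springer, Berlin.

[12] Otten, M., Nguyen, N. and Watts, T. (2026). Preservation of positive-definiteness by Bernstein operators on the circle. arXiv:2608.04836.

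[13] Trefethen, L.N. (2024). Polynomial and rational convergence rates for Laplace problems on planar domains, *Proc. R. Soc. A*, **480**.

[14] Vitale, R.A. (1975). A Bernstein polynomial approach to density estimation. In *Statistical Inference and Related Topics*, M.L. Puri ed., Academic Press, New York, pp. 87–100.
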